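\documentclass[pre,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\TT{\mathbb{T}}
\def\cA{{\cal A}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cK{{\cal K}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Competing link modes with random charges break replica symmetry\\
in nearly balanced resource allocation on sparse graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Resource allocation with real link currents is studied at zero temperature on random regular networks of any connectivity $c\ge3$, with Gaussian node capacities of mean $m>0$. Each link uses the cheapest of finitely many operating modes. Each mode has a smooth, even, uniformly convex cost of bounded curvature, plus an independent Gaussian fixed charge of arbitrarily small positive variance. With one mode, or with large $m$, the branches of a cavity decouple, as the Bethe approximation assumes. With at least two modes whose marginal costs agree at only countably many currents, we prove that replica symmetry is broken for all sufficiently small $m$. The branches do not decouple, and the cavity recursion has no regular solution of finite energy that is determined by the disorder. The non-convexity may be arbitrarily weak, because conservation of current makes the interaction between mode changes non-summable as $m\to0$.
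\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The cavity method treats an optimization problem on a sparse random graph as if the graph were a tree. Its central assumption is that the branches left by removing a small part of the graph do not interact~\cite{MP}. When this holds the problem is called replica symmetric, and it is described by a recursion that can also be run as a message-passing algorithm.

Wong and Saad~\cite{WS} extended the method to real variables on links. Their example was resource allocation, where currents carry resources from nodes with a surplus to nodes with a deficit. They derived the recursion for a general even link cost and examined three convex costs numerically. They closed by predicting that many nonlinear costs would break replica symmetry.

Later work supports this picture. For convex network flows, decay of correlations~\cite{RT} and convergence of message passing~\cite{GSW} have been proved under various hypotheses. For particular nonlinear costs, glassy phases have been located by non-rigorous cavity calculations and simulations~\cite{YW1,YW2,YS}. These are the closest predecessors of the present work. Rigorous results on symmetry breaking in sparse graphs, such as Refs.~\cite{DSS,CEJKK}, concern discrete spins and rest on moment computations or planted models. We know of no published proof for real-valued flows.

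In this paper we show that an arbitrarily weak non-convexity is enough, at every connectivity $c\ge3$. We keep the random regular networks and Gaussian capacities of Ref.~\cite{WS} and work at zero temperature. Each link chooses among finitely many modes with smooth, uniformly convex costs, and the fixed charge of each mode has a small Gaussian fluctuation from link to link. With one mode, the branches decouple at every positive mean capacity. With two genuinely different modes, they decouple when the mean capacity is large, but fail to do so whenever it is small enough. The system thus has a glass transition driven by the availability of resources.

The idea is as follows. A link that changes mode sends a current into the surrounding network. If there is almost no spare capacity, this current is not absorbed, and its total through each shell around the link is nearly the same. Every shell then has a comparable chance of containing another link that is pushed to change mode, and the sum over shells diverges. This is the stability argument of Efros and Shklovskii for Coulomb glasses~\cite{ES}, whose link with large avalanches is reviewed in Ref.~\cite{MW}. We make it rigorous in this setting and show that it forces rearrangements to branch. We also show that replica symmetry on a random graph forbids such branching.

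The proof borrows three further ideas. Constrained ground states are recorded as in the excitation metastate of Newman and Stein~\cite{NS}. Limits of random regular graphs are treated as typical processes in the sense of Backhausz and Szegedy~\cite{BS}. Branch points are counted as by Burton and Keane~\cite{BK}.

Section~\ref{sec:model} introduces the model, and Section~\ref{sec:bethe} states the results. The replica symmetric regimes are treated in Section~\ref{sec:rs}. Section~\ref{sec:tree} describes the structure that replica symmetry induces on the infinite tree, and Section~\ref{sec:limit} shows that this structure cannot exist at small mean capacity. We conclude in Section~\ref{sec:conclusion}. Two constructions are deferred to the appendices.

\section{The model}
\label{sec:model}

Let $G$ be a uniformly random $c$-regular graph on $N$ nodes, with $c\ge3$ fixed. The capacities $\Lambda_i$ are independent Gaussians of mean $m>0$ and variance $1$. The current from $j$ to $i$ is $y_{ij}=-y_{ji}$, and $(\dv y)_i=\sum_jy_{ij}$ is the net inflow at $i$. The task is to minimize $\sum_e\phi_e(y_e)$ subject to
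\begin{equation}
 r_i\equiv\Lambda_i+(\dv y)_i\ge0\qquad\text{for all }i .
\end{equation}

Each link has $q$ modes, and its cost is
\begin{equation}
 \phi_e(y)=\min_{1\le k\le q}\,[\phi_k(y)+b_{e,k}] .
\end{equation}
The charges $b_{e,k}$ are independent centered Gaussians of variance $\sigma^2>0$. Throughout the paper we assume the following.
\begin{itemize}
\item Each $\phi_k$ is even, with a Lipschitz second derivative satisfying $0<a\le\phi_k''\le A$.
\item If $q\ge2$, then $\phi_1'(y)=\phi_2'(y)$ for only countably many $y$.
\end{itemize}
For $q=1$ the charges are irrelevant, and $\phi_1(y)=y^2/2$ gives the main model of Ref.~\cite{WS}. An example with $q=2$ adds the mode $\phi_2(y)=(1-\epsilon)y^2/2+\epsilon$, an upgrade that slightly lowers the resistance of a link for a small fee. Both $\epsilon$ and $\sigma$ may be as small as desired.

For a fixed choice of modes $x=(x_e)$ the problem is convex. Its optimum is characterized by \emph{prices} $p_i$, the negatives of the chemical potentials of Ref.~\cite{WS}:
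\begin{equation}
 y_{ij}=Y_{x_{ij}}(p_i-p_j),\qquad r_i\ge0,\qquad p_i\ge0,\qquad p_ir_i=0 .
\label{kkt}
\end{equation}
Here $Y_k=(\phi_k')^{-1}$ is odd, and $Y_k'$ is Lipschitz with values in $[1/A,1/a]$.

There are a constant $\lambda>0$ and a positive function $\delta(\epsilon)$, depending only on $c$, for which the following hold with high probability~\cite{HLW}.
\begin{itemize}
\item[(G1)] The graph Laplacian has spectral gap at least $\lambda$.
\item[(G2)] For each $\ell$, there are $o(N)$ cycles of length at most $\ell$.
\item[(G3)] For each $\epsilon>0$ and large $N$, every set of $n\le\delta(\epsilon)N$ nodes spans at most $(1+\epsilon)n$ links.
\end{itemize}
A sequence of $c$-regular graphs with these properties is called \emph{good}. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $\|\cdot\|$ for the $\ell^2$ norm, $d$ for graph distance, and $\nabla p$ for the vector of differences $p_i-p_j$ on links.

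\section{The Bethe approach and its range of validity}
\label{sec:bethe}

The replica symmetric treatment can be formulated on the finite network or on the infinite tree. We consider both formulations.

Let $o,o'$ be independent uniformly random nodes, and let $B$ be the set of nodes within distance $R$ of either. With high probability $B$ consists of two disjoint trees. Let $\partial B$ be the set of links leaving $B$. The \emph{cavity energy} $W(y)$ is the least cost of the network $G-B$ when the current $y_g$ is drawn from it through each $g\in\partial B$.

\begin{definition}
The branches \emph{decouple} along a sequence $N\to\infty$ if, for all $R$ and $M$,
\begin{equation}
 \inf_{(W_g)}\ \sup_{y\in[-M,M]^{\partial B}}\Bigl|W(y)-\sum_{g\in\partial B}W_g(y_g)\Bigr|\longrightarrow0\quad\text{in probability}.
\label{decouple}
\end{equation}
The functions $W_g$ may depend on the sample in any way.
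\end{definition}

On the $c$-regular tree $\TT$, the vertex free energies of Ref.~\cite{WS} obey the zero-temperature recursion
\begin{equation}
 F_{ij}(y)=\min\Bigl\{\sum_{k}[F_{jk}(y_k)+\phi_{(jk)}(y_k)]\ :\ \sum_{k}y_k-y+\Lambda_j\ge0\Bigr\}-\text{const},
\label{recur}
\end{equation}
where $k$ runs over the neighbors of $j$ other than $i$, and the constant may depend on the disorder. The replica symmetric ansatz of Ref.~\cite{WS} takes $F_{ij}$ to be a function of the disordered tree behind $j$. In probability this property is called endogeny~\cite{AB}.

\begin{definition}
A \emph{replica symmetric solution} is a solution of Eq.~(\ref{recur}) in which $F_{ij}$ is a fixed measurable function of the capacities and charges in the tree behind $j$, invariant under relabelling that tree. It is \emph{regular} if $F_{ij}$ is bounded below and $F_{ij}(y)-Cy^2$ is concave for some constant $C$. It has \emph{finite energy} if the current minimizing $F_{ij}(y)+F_{ji}(-y)+\phi_{(ij)}(y)$ has finite second moment.
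\end{definition}

Every iterate of Eq.~(\ref{recur}) started from $F=0$ has the two regularity properties, with $C=A/2$.

\begin{theorem}
\label{thm:rs}
The branches decouple if $q=1$ and $m>0$. They also decouple, for any $q$, if $m>6\ln(3{\rm e}c)$.
\end{theorem}

\begin{theorem}
\label{thm:rsb}
Let $c\ge3$, $\sigma>0$ and $q\ge2$, with modes as in Section~\ref{sec:model}. There is $m_0>0$ such that, for every $m\in(0,m_0)$,
\begin{itemize}
\item[(a)] the branches do not decouple along any sequence $N\to\infty$;
\item[(b)] Eq.~(\ref{recur}) has no regular replica symmetric solution of finite energy.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:rsb} is the main result. Part (a) says that the open ends of a cavity keep a non-vanishing interaction, although their mutual distances diverge. Part (b) implies that iterating the recursion cannot converge to such a solution, even when the messages are the full functions. Theorem~\ref{thm:rs} uses standard methods, and its convex case is close to Ref.~\cite{RT}. It shows that both the competing modes and the scarcity of resources are needed.

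\section{The replica symmetric regimes}
\label{sec:rs}

\begin{lemma}
\label{lem:apriori}
Consider a graph on $N$ nodes with degrees at most $c$ and spectral gap bounded below. Suppose that $\sum_i\Lambda_i\ge mN/2$ and $\|\Lambda\|^2\le CN$. Then, uniformly in the modes, $\|y\|^2$, $\|r\|^2$ and $\|p\|^2$ are $O(N)$, and at least $\kappa N$ nodes have $r_i>0$. In particular the prices are unique.
\end{lemma}

\begin{proof}
Let $\bar p\ge0$ be the average price. By Eq.~(\ref{kkt}),
\begin{equation}
 A^{-1}\|\nabla p\|^2\le\langle y,\nabla p\rangle=\langle p,\dv y\rangle=-\langle p,\Lambda\rangle\le\|p-\bar p\|\,\|\Lambda\| .
\label{energy}
\end{equation}
The spectral gap gives $\|p-\bar p\|^2=O(N)$ and $\|y\|^2=O(N)$. If $r_i>0$, then $p_i=0$, no current enters $i$, and so $r_i\le\Lambda_i$. Hence $\|r\|^2=O(N)$. Since $\sum_ir_i\ge mN/2$, at least $\kappa N$ nodes have $r_i>0$. Their prices vanish, so $\kappa N\bar p^2\le\|p-\bar p\|^2$.
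\end{proof}

Call the outer endpoints of $\partial B$ the \emph{open ends}. Their mutual distances in $G-B$ tend to infinity in probability.

With high probability $G-B$ also has a spectral gap bounded below. Indeed, only boundedly many links are removed, so sets above a fixed size keep half of their edge expansion. A smaller set without outgoing links would contain a short cycle near $o$ or $o'$, which is improbable. Cheeger's inequality gives the gap, so Lemma~\ref{lem:apriori} applies to $G-B$.

\subsection{Convex cost}

Let $q=1$. Then $W$ is convex, and $\partial W/\partial y_g$ is the price at the open end $v_g$ of $g$. Increase one $y_g$ by at most $2M$, and write $\delta$ for the resulting changes.

On the set $\{\delta p<0\}$ the old resources vanish, so $\dv\delta y\ge0$ there. But $\delta y<0$ on every link entering this set, and the set is not the whole graph. It is therefore empty. In the same way, each component of $\{\delta p\ge\epsilon\}$ contains $v_g$. Otherwise $\dv\delta y\le0$ on that component, while $\delta y>0$ on every link entering it.

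Since $\langle\delta p,\delta r\rangle\le0$, we have $A^{-1}\|\nabla\delta p\|^2\le\langle\delta p,\dv\delta y\rangle\le2M\|\delta p\|$. Also $\delta p=0$ on the $\kappa N$ nodes whose new price is zero, so $\|\delta p\|\le C\|\nabla\delta p\|$. Thus $\|\delta p\|\le C$. Connectedness of the level sets now gives $\delta p_v\le C\,d(v,v_g)^{-1/2}$.

Each $\partial W/\partial y_{g'}$ therefore depends on the other currents only by $o(1)$. Integration yields Eq.~(\ref{decouple}).

\subsection{Abundant resources}

Call a connected set in $G-B$ \emph{poor} if its total capacity is non-positive after $M$ is subtracted at each open end. In an optimum, a component of $\{p>0\}$ has zero resources and receives current through all its boundary links, so it is poor. Hence, for every $y\in[-M,M]^{\partial B}$, currents vanish on links that touch no poor set. So $W$ is a constant plus a sum over the components formed by the remaining links. It suffices to show that no component contains two open ends.

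If one does, take a shortest chain of poor sets $K_1,\dots,K_s$ in which consecutive sets are within distance $2$, and $K_1,K_s$ are within distance $1$ of the two ends. Each node lies in at most two of these sets. Adding at most $s+1$ nodes gives a connected set $U$ containing both ends, of size $n\le3\sum_j|K_j|$. It satisfies
\begin{equation}
 \sum_{i\in U}(m-\Lambda_i)^+\ge mn/6-M|\partial B| .
\end{equation}
At most $({\rm e}c)^n$ connected sets of size $n$ contain a given node, and $\EE\exp[(m-\Lambda_i)^+]<3$. The probability of such a set of size $n$ is therefore at most $C(3{\rm e}c\,{\rm e}^{-m/6})^n$. This is summable, and $n$ is at least the distance between the ends. Theorem~\ref{thm:rs} follows.

\section{Ground states on the infinite tree}
\label{sec:tree}

Removing a link from $\TT$ leaves two \emph{branches}. For such a branch $H$, the removed link is its \emph{stem}, and the endpoint $u\in H$ of the stem is its \emph{top}. The stem does not belong to $H$.

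A \emph{state} $S=(x,p)$ consists of modes and prices on $\TT$, with currents $y_{ij}=Y_{x_{ij}}(p_i-p_j)$. Define
\begin{equation}
 \Phi_g(s)=\phi_{x_g}(y_g+s)-\phi_{x_g}(y_g)-\phi_{x_g}'(y_g)s,\qquad
 V_H(S,\tau)=-\tau p_u+\inf_z\sum_{g\in H}\Phi_g(\tau z_g).
\label{V}
\end{equation}
The infimum is over square-summable flows on $H$ with $\dv z=-\mathbf 1_u$. Thus $V_H$ is the cost of sending an extra current $\tau$ into $H$ with the modes frozen.

A \emph{constraint} $\xi$ prescribes the modes of finitely many links. We write, for example, $(e{=}k)$ or $(\xi,g{=}k)$.

\begin{definition}
A \emph{Bethe family} consists of capacities and charges on $\TT$, distributed as in Section~\ref{sec:model}, together with a random energy $E(\xi)$ and state $S^\xi$ for every constraint $\xi$. We write $S=S^\emptyset$. The joint law is invariant under the automorphisms of $\TT$, and the following properties hold.
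\begin{itemize}
\item[(B1)] \emph{Equilibrium.} $S$ satisfies Eq.~(\ref{kkt}), and $\EE y_g^2<\infty$.

\item[(B2)] \emph{Consistency.} $x^\xi$ obeys $\xi$. If $\xi$ leaves $g$ free, then $E(\xi)=\min_kE(\xi,g{=}k)$, and $(\xi,g{=}x_g^\xi)$ has the same energy and state as $\xi$. Moreover $E(\emptyset)=0$, and $E(\xi)$ is at most the cost of switching the modes of $S$ to $\xi$ at fixed currents.

\item[(B3)] \emph{Independence.} For each finite set $I$ of links, the charges on $I$ are independent of a $\sigma$-field $\cF_I$. It is generated by the capacities, the other charges, the states $S^\xi$, and the differences between the numbers $E(\xi)-\sum_{g\in I}b_{g,\xi_g}$. Here $\xi$ ranges over the constraints that prescribe every link of $I$.

\item[(B4)] \emph{Exchange.} Let $\xi_0,\xi_1$ constrain links in a branch $H$, and let $\zeta_0,\zeta_1$ constrain links not in $H$. Let $E^{ij}$, $S^{ij}$ and $t^{ij}$ be the energy, the state and the stem current into $H$ for $(\xi_i,\zeta_j)$. Then, with $\tau=t^{01}-t^{10}$,
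\begin{equation}
 E^{00}+E^{11}\le E^{01}+E^{10}+V_H(S^{10},\tau)+V_H(S^{01},-\tau).
\label{exchange}
\end{equation}

\item[(B5)] \emph{Typicality.} Every labelling of the nodes by finitely many symbols that is a measurable equivariant function of the family is a local weak limit of labellings of a good sequence of graphs.
\end{itemize}
A \emph{balanced family} is defined in the same way, with $m=0$ and with Eq.~(\ref{kkt}) in (B1) replaced by $r\equiv0$. Its prices may have either sign.
\end{definition}

\begin{proposition}
\label{prop:family}
Let $m>0$. A Bethe family exists if the branches decouple along some sequence, or if Eq.~(\ref{recur}) has a regular replica symmetric solution of finite energy.
\end{proposition}

The two cases are proved in Appendices~\ref{app:finite} and~\ref{app:recur}. We shall use three immediate consequences of the definition.

\emph{Visibility.} Let $\xi$ prescribe exactly the links of $I$. Given $\cF_I$, with positive probability the charges on $I$ make $\xi$ strictly cheaper than all other constraints on $I$, and then $S=S^\xi$. This probability is bounded below when the corresponding differences in (B3) are bounded. In particular, every almost sure property of $(\Lambda,S)$ holds for $(\Lambda,S^\xi)$.

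\emph{Absence of ties.} By (B3), the numbers $E(\xi,g{=}k)$, $1\le k\le q$, are almost surely distinct.

\emph{Poincar\'e inequality.} Every equivariant real function $f$ of the family satisfies
\begin{equation}
 \Var f_i\le C\,\EE(f_i-f_j)^2\qquad(i,j\text{ adjacent}),
\label{poincare}
\end{equation}
where $C$ depends only on $c$. This follows from (G1) and (B5) when $f$ takes finitely many values, and in general by approximation and truncation. In particular, invariant events have probability $0$ or $1$.

\section{The limit of vanishing mean capacity}
\label{sec:limit}

\begin{proposition}
\label{prop:limit}
If Bethe families exist for arbitrarily small $m>0$, then a balanced family exists.
\end{proposition}

\begin{proof}
By Eq.~(\ref{poincare}), $p_i$ has finite variance. Invariance gives the analogue of Eq.~(\ref{energy}),
\[
 \frac{c}{2A}\,\EE(p_i-p_j)^2\le-\EE[p_i\Lambda_i]\le(\Var p_i)^{1/2}.
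\]
So $\Var p_i$ and $\EE y_g^2$ are bounded uniformly in $m$.

Subtract $\EE p_i$ from the prices of all states. This affects neither the currents nor Eq.~(\ref{exchange}). The state $S$ is now tight, the energies are tight by (B2), and the states $S^\xi$ are tight by visibility. Take a weak limit along a sequence $m\to0$. Since $r_i\ge0$ and $\EE r_i=m$, the limit has $r\equiv0$.

Properties (B2) and (B3) pass to weak limits. So does (B4), since for fixed flows $z$ the sums in Eq.~(\ref{V}) are continuous in the state and in $\tau$. For (B5), approximate a given labelling in probability by equivariant labellings that are almost surely continuous under the limit law. Then use that the set of local limits of labelled good sequences is closed, by a diagonal argument.
\end{proof}

To prove Theorem~\ref{thm:rsb} it remains to show that no balanced family exists when $q\ge2$. For the rest of this section we suppose that one does, normalized by $\EE p_i=0$. By visibility all its states have $r\equiv0$. Lemmas~\ref{lem:some} and~\ref{lem:none} below contradict each other.

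\subsection{Response of a branch}

We recall an elementary fact about electrical networks~\cite{LP}. Take a rooted subtree of $\TT$ with conductances in $[1/A,1/a]$, in which every node has a child that is the top of a full branch. A function that is harmonic away from the root and vanishes at infinity is a multiple of the probability of hitting the root. From a node to its child it is multiplied by
\begin{equation}
 \gamma/(\gamma+\Gamma)\le\rho<1 .
\label{ratio}
\end{equation}
Here $\gamma$ is the conductance of the link, and $\Gamma\in[\kappa,C]$ is the effective conductance from the child to infinity, away from the root. The constants depend only on $a$, $A$ and $c$.

\begin{lemma}
\label{lem:response}
Almost surely, if two states of the family have the same modes on a branch $H$ with top $u$, their price difference $\delta p$ is square-summable on $H$. Consequently, if $\delta t$ is the difference of their stem currents into $H$,
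\begin{equation}
 |\delta p_v|\le\rho^{d(v,u)}|\delta p_u|\quad(v\in H),\qquad\delta t=-\Gamma\,\delta p_u,\qquad\Gamma\in[\kappa,C].
\label{decay}
\end{equation}
\end{lemma}

\begin{proof}
Put $\epsilon=a/(2c)$, and consider the price iteration
\[
 \pi^0=0,\qquad\pi_i^{n+1}=\pi_i^n-\epsilon\Bigl[\Lambda_i+\sum_jY_{x_{ij}}(\pi_i^n-\pi_j^n)\Bigr].
\]
Then $\pi^{n+1}-p=(1-\epsilon L_n)(\pi^n-p)$, where $L_n$ is a Laplacian with invariant random conductances in $[1/A,1/a]$. On square-integrable equivariant functions $L_n$ is self-adjoint, and $0\le\epsilon L_n\le1$. By Eq.~(\ref{poincare}), $1-\epsilon L_n$ contracts the functions of mean zero by a fixed factor. Hence $\pi^n\to p$ almost surely. By visibility, the iteration run with the modes $x^\xi$ converges to $p^\xi$.

Now run it for the two given states. At the nodes of $H\setminus\{u\}$, the difference of the iterates obeys a linear recursion of the same form. Its values at $u$ converge, so they are bounded. The Laplacian of $\TT$ is bounded below on $\ell^2$ by $c-2\sqrt{c-1}>0$. The $\ell^2(H)$ norms $\nu_n$ of the difference therefore satisfy $\nu_0=0$ and $\nu_{n+1}\le(1-\kappa)\nu_n+O(1)$. Fatou's lemma gives $\delta p\in\ell^2(H)$.

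Finally, $\delta p$ is harmonic on $H\setminus\{u\}$ for the conductances given by the secant slopes of the $Y_{x_g}$. Equation~(\ref{ratio}) and conservation at $u$ give Eq.~(\ref{decay}).
\end{proof}

\subsection{Droplets have at most two ends}

For a link $e$ and modes $k\ne l$, the \emph{droplet} $D$ is the set of links on which $x^{e=k}$ and $x^{e=l}$ differ. The \emph{branches at} a node $v$ are the $c$ components of $\TT-v$.

\begin{lemma}
\label{lem:ends}
Almost surely, at most two of the branches at any node contain infinitely many links of $D$.
\end{lemma}

\begin{proof}
Let $0<\eta<1$. Call a node \emph{soft} if one of its links $g$ has $E(g{=}j)<\eta$ for some $j\ne x_g$. By (B3), a node is soft with probability at most $C\eta$. Call $v$ a \emph{fork} if three of the branches at $v$ each contain at least $n$ soft nodes within distance $R$ of $v$. We claim that, for fixed $n$ and $R$,
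\begin{equation}
 \PP(v\text{ is a fork})\le C\eta/n+o(\eta)\qquad(\eta\to0),
\label{forks}
\end{equation}
with $C$ independent of $n$ and $R$.

By (B5) we may count on a good sequence of graphs, with a set $Q$ of at most $(C\eta+o(1))N$ soft nodes. Let $U$ be the $R$-neighborhood of $Q$, so that $|U|\le c^{R+1}|Q|$. It contains the paths from each fork to the soft nodes that define it.

Fix $\epsilon>0$ and take $\eta$ so small that (G3) applies to $U$. A component $K$ of $U$ that has a cycle becomes a tree after at most $\epsilon|K|+1$ links are deleted. At most $\epsilon|U|$ such components have size at least $1/\epsilon$, and by (G2) there are $o(N)$ smaller ones. So deleting $2\epsilon|U|+o(N)$ links leaves a forest. Each deletion spoils at most $2c^{R+1}$ forks.

Root each tree of the forest, and call the subtree below a node \emph{heavy} if it has at least $n$ soft nodes. A surviving fork has two children with heavy subtrees. There are therefore no more such forks than minimal heavy subtrees. These are disjoint, so they number at most $|Q|/n$. This proves Eq.~(\ref{forks}).

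Suppose the lemma fails at $v$ with positive probability. Then there are $M$ and $\alpha>0$ such that, for each $n$ and a suitable $R$, the following $\cF_{\{e\}}$-measurable event has probability at least $\alpha$. The numbers $E(e{=}j)-b_{e,j}$ differ by at most $M$, and three branches at $v$ each contain $n$ endpoints of links of $D$ within distance $R$.

Given this event, we have $x_e=k$ and $E(e{=}l)<\eta$ with probability at least $\kappa\eta$, where $\kappa$ does not depend on $n$. In that case every $g\in D$ satisfies $E(g{=}x_g^{e=l})\le E(e{=}l)<\eta$, so $v$ is a fork. Thus $\PP(v\text{ is a fork})\ge\alpha\kappa\eta$, which contradicts Eq.~(\ref{forks}) for large $n$.
\end{proof}

\subsection{Some droplets emit current}

A droplet \emph{emits} into a branch $H$ if it has no link in $H$ and its two states carry different currents on the stem of $H$.

\begin{lemma}
\label{lem:some}
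With positive probability some droplet emits into some branch.
\end{lemma}

\begin{proof}
We first show:
\begin{itemize}
\item[($*$)] If $\zeta_0,\zeta_1$ constrain no link of $H$, and their states have equal stem currents, then these states have the same modes and prices on $H$.
\end{itemize}
For $g\in H$, apply (B4) with $\xi_1=(g{=}x_g^{\zeta_0})$ and $\xi_0=(g{=}x_g^{\zeta_1})$. Here $\tau=0$, so $E(\xi_0,\zeta_0)+E(\xi_1,\zeta_1)\le E(\zeta_0)+E(\zeta_1)$. By (B2), $E(\xi_0,\zeta_0)=E(\zeta_0)$. Absence of ties gives $x_g^{\zeta_0}=x_g^{\zeta_1}$. The prices then agree by Eq.~(\ref{decay}).

Suppose that almost surely no droplet emits. For a link $e$, let $\delta y$ and $\delta p$ be the differences between $S^{e=2}$ and $S^{e=1}$. If a branch contains only finitely many links of the droplet, then $\delta y=0$ on its stem. Indeed, by conservation this value is a finite sum of the values on the stems of branches that avoid the droplet. By Lemma~\ref{lem:ends}, every node therefore has at most two links with $\delta y\ne0$.

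Fix a node $v$. Let $I$ be the set of links within distance $3$ of $v$, and let $\xi$ put them all in mode $1$. The currents of $S^\xi$ into $v$ sum to $-\Lambda_v$, so almost surely they do not all lie in a given countable set. Hence, for some link $e$ at $v$, we have $\phi_1'(y_e^\xi)\ne\phi_2'(y_e^\xi)$ with positive probability. Given $\cF_I$, with positive probability the charges force mode $1$ on $I\setminus\{e\}$ in both $S^{e=1}$ and $S^{e=2}$. We work on the intersection of these events, where $S^{e=1}=S^\xi$.

If $\delta y_e=0$, then ($*$) gives $\delta p=0$ at both ends of $e$. So $\phi_1'(y_e^\xi)=\phi_2'(y_e^\xi)$, a contradiction.

If $\delta y_e\ne0$, then $\delta y\ne0$ on a second link $(v,v')$. Since $c\ge3$, each of $v$ and $v'$ has a link with $\delta y=0$. The branches beyond these two links do not contain $e$, so $\delta p=0$ on them by ($*$). Both links have mode $1$ in both states, whence $\delta p_v=\delta p_{v'}=0$. But $(v,v')$ also has mode $1$ in both states, so $\delta y=0$ on it. This is again a contradiction.
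\end{proof}

\subsection{No droplet emits current}

\begin{lemma}
\label{lem:none}
Almost surely no droplet emits into any branch.
\end{lemma}

\begin{proof}
Suppose that the droplet of $(e,k,l)$ emits into $H_0$ with positive probability, and let $w$ be the top of $H_0$. Order the two modes so that, with positive probability, it emits and $p_w^{e=l}>p_w^{e=k}$. This event is $\cF_{\{e\}}$-measurable. On it, by Eq.~(\ref{decay}), changing $e$ from $l$ to $k$ increases the current into $H_0$.

Let $\cA$ be the event that $x_e=k$, that $x^{e=l}=x$ on $H_0$, and that $p_w^{e=l}-p_w\in[1/M,M]$.

A \emph{copy} is an image $(f,H)$ of $(e,H_0)$ under an automorphism. It is \emph{active} if
\begin{itemize}
\item $x_f=l$, and $x^{f=k}=x$ on $H$;
\item the stem current into $H$ is larger in $S^{f=k}$ than in $S$ by an amount in $[1/M,M]$;
\item the numbers $E(f{=}j)-b_{f,j}$ differ by at most $M$.
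\end{itemize}
By (B3) we can fix $M$ so large that $\cA$, and the activity of a given copy, each have positive probability. Constants may now depend on $M$.

A copy \emph{faces} $w$ if $w\in H$ and the stem of $H$ lies in $H_0$. Then $e\in H$ and $f\in H_0$. We write $u$ for the top of $H$, and $n=d(w,u)$.

\medskip
\emph{Step 1: the total coupling to active copies diverges.}
Give the links the conductances $\gamma_g^0=1/\phi_{x_g}''(y_g)$, and let $h(u)$ be the probability that the associated walk from $u$ hits $w$. We claim that almost surely
\begin{equation}
 \sum_{\text{active copies facing }w}h(u)=\infty .
\label{diverge}
\end{equation}

Let $(X_s)_{s\in\mathbb Z}$ be the two-sided lazy walk with $X_0=w$ and symmetric jump probabilities $a\gamma_g^0/(2c)$. Since invariant events are trivial, the family and the trajectory, seen from the walker, form a stationary ergodic process~\cite[Sec.~4]{AL}.

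Consider the event that $X_s$ is the top of an active copy $(f,H)$ and that the whole past of the walk lies in $H$. It has positive probability because branches are transient. So almost surely it occurs for infinitely many $s>0$, and at each such time $w\in H$.

Given the family, the walk stays in $H_0$ for all $s\ge0$ with positive probability. In that case it makes infinitely many visits to tops of active copies facing $w$. By symmetry of the Green function, the expected number of visits to $u$ is $h(u)$ times the finite expected number of visits to $w$. This proves Eq.~(\ref{diverge}).

\medskip
\emph{Step 2: the interaction of two droplets.}
For a copy facing $w$, use the notation of (B4) with
\[
 \xi_0=(e{=}k),\qquad\xi_1=(e{=}l),\qquad\zeta_0=(f{=}l),\qquad\zeta_1=(f{=}k).
\]
Put $\theta_j=E(e{=}k,f{=}j)-b_{f,j}$. Let $\cG=\cG(f,H)$ be the event that
\begin{itemize}
\item $x^{10}=x^{00}$ on $H_0$, and $x^{01}=x^{00}$ on $H$;
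\item $p_w^{10}-p_w^{00}$ and $t^{01}-t^{00}$ lie in $[1/M,M]$;
\item $|\theta_k-\theta_l|\le M$, and $\theta_j\ge\theta_l-M$ for all $j$.
\end{itemize}
From now on compute $\gamma^0$ and $h(u)$ in the state $S^{00}$. Then $\cG$ and $h(u)$ are $\cF_{\{f\}}$-measurable. On $\cA$, every active copy facing $w$ satisfies $\cG$, since (B2) gives $S^{00}=S$, $S^{10}=S^{e=l}$ and $S^{01}=S^{f=k}$.

We claim that there are constants $n_0$ and $\kappa_0\in(0,1)$ such that, on $\cG$ and for $n\ge n_0$,
\begin{equation}
 V_H(S^{10},\tau)+V_H(S^{01},-\tau)\le-\kappa_0h(u).
\label{coupling}
\end{equation}

The problem defining $V_H(S^{i0},t-t^{i0})$ is strongly convex, and $\dv$ maps the square-summable flows onto $\ell^2(H)$. Its Lagrange multipliers therefore give prices $p^{i,t}$ on $H$ with $p^{i,t}-p^{i0}\in\ell^2(H)$. With the modes $x^{i0}$, these prices satisfy conservation when the stem current is $t$. By the maximum principle they are the only such prices. The derivative of $V_H(S^{i0},t-t^{i0})$ with respect to $t$ is $-p_u^{i,t}$.

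By Lemma~\ref{lem:response}, the same construction started from $S^{01}$ gives the same prices $p^{0,t}$ as from $S^{00}$. Hence
\begin{equation}
 V_H(S^{10},\tau)+V_H(S^{01},-\tau)=-\int_{t^{10}}^{t^{01}}\bigl(p_u^{1,t}-p_u^{0,t}\bigr)\,dt .
\label{integral}
\end{equation}

Equation~(\ref{decay}) gives $|p_v^{10}-p_v^{00}|\le M\rho^{d(v,w)}$ on $H_0$, and so $|t^{10}-t^{00}|\le C\rho^n$. For $t$ in the range of integration, the same argument gives $|p_v^{i,t}-p_v^{i0}|\le C\rho^{d(v,u)}$ on $H$. Put $\psi=p^{1,t}-p^{0,t}$. For large $n$, both $t^{01}-t^{10}$ and $\psi_w$ are at least $1/(2M)$.

On $H\cap H_0$ the function $\psi$ vanishes at infinity. It is harmonic at every node other than $w$, including $u$, because the two stem currents are equal. Its conductances $\gamma_g$ are secant slopes of $Y_{x_g^{00}}$, so
\[
 |\gamma_g-\gamma_g^0|\le C\bigl(\rho^{d(g,w)}+\rho^{d(g,u)}\bigr).
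\]

Let $w=v_0,\dots,v_n=u$ be the connecting path. Let $\gamma_j$ be the conductance of $(v_{j-1},v_j)$, and let $s_j$ be the effective conductance from $v_j$ to infinity through its $c-2$ side branches. Then
\[
 \frac{\psi_u}{\psi_w}=\prod_{j=1}^n\frac{\gamma_j}{\gamma_j+\Gamma_j},\qquad
 \Gamma_j=s_j+\frac{\gamma_{j+1}\Gamma_{j+1}}{\gamma_{j+1}+\Gamma_{j+1}},\qquad\Gamma_n=s_n .
\]
The probability $h(u)$ is the same product for the conductances $\gamma^0$, except that $\Gamma_n^0$ includes a bounded contribution from the stem of $H$.

Put $\epsilon_j=\rho^j+\rho^{n-j}$. Rayleigh monotonicity gives $|s_j-s_j^0|\le C\epsilon_j$. The derivative of $\gamma\Gamma/(\gamma+\Gamma)$ with respect to $\Gamma$ is at most $\rho^2$, so
\[
 |\Gamma_j-\Gamma_j^0|\le C\epsilon_j+\rho^2|\Gamma_{j+1}-\Gamma_{j+1}^0| .
\]
Thus $\sum_j(|\Gamma_j-\Gamma_j^0|+|\gamma_j-\gamma_j^0|)\le C$, uniformly in $n$, and the two products agree up to a constant factor. So $\psi_u\ge\kappa h(u)$, and Eq.~(\ref{integral}) gives Eq.~(\ref{coupling}).

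\medskip
\emph{Step 3: the total coupling is finite.}
Consider the copies facing $w$ with $n\ge n_0$. Let $\cK(f,H)$ be the event that $\cG$ holds, $x_f^{e=k}=l$, and $E^{01}-E^{00}<\kappa_0h(u)$.

Given $\cF_{\{f\}}$, on $\cG$ this event occurs if $b_{f,l}\in[0,1]$, if $b_{f,k}$ lies in a certain subinterval of $[-M,M+2]$ of length $\kappa_0h(u)$, and if the other charges of $f$ exceed $M+1$. By (B3),
\begin{equation}
 \PP(\cK(f,H))\ge\kappa\,\EE[h(u)\mathbf 1_{\cG(f,H)}] .
\label{window}
\end{equation}

Suppose that $\cK(f,H)$ and $\cK(f',H')$ both occur, with $f'\in H$. For both copies $S^{00}=S^{e=k}$, and this state has mode $l$ on $f$ and $f'$. The states of $(e{=}l,f{=}l)$ and $(e{=}l,f'{=}l)$ have the same modes as $S^{e=k}$ on $H_0$. By (B2), both constraints therefore have the same energy $E^{10}$ and the same state as $(e{=}l,f{=}l,f'{=}l)$.

Apply (B4) to $H$, with $\xi_1$ replaced by $(e{=}l,f'{=}l)$. The states $S^{10}$ and $S^{01}$ are unchanged, so Eq.~(\ref{coupling}) gives
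\[
 E(e{=}l,f'{=}l,f{=}k)\le E^{10}+E^{01}-E^{00}-\kappa_0h(u)<E^{10}=E(e{=}l,f'{=}l).
\]
This contradicts (B2).

So if both events occur, then $f'\notin H$ and, by symmetry, $f\notin H'$. Both tops then lie on the path from $w$ to $f$, and on the path from $w$ to $f'$. The distance between the link and the top of a copy is fixed, so the two tops are within that distance of each other. Hence only a bounded number of the events $\cK$ can occur together.

Summing Eq.~(\ref{window}) now shows that $\sum h(u)\mathbf 1_{\cG}$ has finite expectation. But by Eq.~(\ref{diverge}) this sum is infinite on $\cA$, and $\PP(\cA)>0$.
\end{proof}

Lemmas~\ref{lem:some} and~\ref{lem:none} show that no balanced family exists when $q\ge2$. By Proposition~\ref{prop:limit}, there is $m_0>0$ such that no Bethe family exists for $0<m<m_0$. Proposition~\ref{prop:family} then gives both parts of Theorem~\ref{thm:rsb}.

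\section{Conclusion}
\label{sec:conclusion}

For the costs considered here, the Bethe approximation holds at every positive mean capacity if and only if there is a single mode. A second mode, however close to the first, breaks replica symmetry once supply and demand are nearly balanced. This confirms the prediction of Wong and Saad for a broad class of costs and at every connectivity $c\ge3$. The cause is conservation of current: without spare capacity to absorb it, the current emitted by one mode change triggers others.

The proof uses the random charges in an essential way, so it does not cover $\sigma=0$. Nor does it cover smooth non-convex costs or positive temperature. The value of $m_0$ comes from a compactness argument and is not explicit. It remains open whether the two regimes are separated by a single critical capacity, and which form of symmetry breaking describes the glassy phase.

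\appendix

\section{Bethe families from finite networks}
\label{app:finite}

Fix $m>0$ and a sequence along which the branches decouple. Constants may depend on $m$, and we work on the event that Lemma~\ref{lem:apriori} applies.

Let $(y,p,r)$ be optimal for given modes. Suppose that a flow $z$ and a capacity change $\chi$ satisfy $\chi+\dv z=\alpha r$ with $\alpha\ge-1$. Then $y+z$ is feasible for $\Lambda+\chi$. Since $\langle p,r\rangle=0$, its extra cost is
\begin{equation}
 -\langle p,\chi\rangle+\sum_g\Phi_g(z_g).
\label{route}
\end{equation}
By (G1), every vector $\nu$ with zero sum is the divergence of a flow of norm at most $\|\nu\|/\sqrt\lambda$. Also $\hat r=r/\sum_ir_i$ has norm $O(N^{-1/2})$. So raising $\Lambda_v$ by a bounded amount $s$, of either sign, changes the optimal cost by at most
\begin{equation}
 -p_vs+Cs^2 .
\label{semi}
\end{equation}

\emph{The limit law.} For each constraint $\xi$ on $G$, let $S^\xi$ be the constrained ground state, which is almost surely unique. Let $E(\xi)$ be its energy above the ground state. Pull these data and the disorder back to $\TT$ by a uniformly random covering map. Use the unconstrained data when two links of $\xi$ have the same image. For a given sample this defines an invariant law $\mu_N$.

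Near a random node, $S$ is tight by Lemma~\ref{lem:apriori}, and hence so are the energies. The visibility argument applies on $G$ and gives tightness of all $S^\xi$. By absolute continuity, tightness persists after a fixed shift of one capacity.

By Skorokhod's representation we may pass to a subsequence along which the graphs are almost surely good and $\mu_N$ converges almost surely to a random law $\mu$. The disorder has the correct distribution under $\mu$ by the law of large numbers. Properties (B1) and (B2) are inherited from $G$, and (B5) follows as in Proposition~\ref{prop:limit}. It remains to check (B3) and (B4).

\emph{Independence.} Let $X$ be the product of a bounded Lipschitz function of finitely many generators of $\cF_I$ and a bounded continuous function of the charges on $I$ with mean zero. Let $X_o$ and $X_{o'}$ be its values under two independent covering maps rooted at $o$ and $o'$. Then $\EE[\mu_N(X)^2]=\EE[X_oX_{o'}]$.

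Resample the charges on the image of $I$ near $o$. We show that $X_{o'}$ changes by $o(1)$ in probability.

By tightness and Eq.~(\ref{decouple}), each relevant minimization splits, up to $o(1)$, into separate problems in the two balls. So energy differences between constraints near $o'$ change by $o(1)$. This remains true for differences that involve a fixed shift of one capacity near $o'$. These differences determine the modes near $o'$. Near-ties have small probability because the charges have bounded densities, so the modes are unchanged with high probability.

For the prices, regard a constrained ground-state energy as a function of $\Lambda_v$. By Eq.~(\ref{semi}), it becomes concave on bounded intervals after $C\Lambda_v^2$ is subtracted. Its slopes there are tight, since the prices are tight and the Gaussian has full support. Up to an error $O(s)$, the number $-p_v$ lies between the left and right difference quotients of step $s$. The integral of their difference over a bounded interval is $O(s)$ in probability. As $\Lambda_v$ is independent of this function, the quotients approximate $-p_v$ in probability as $s\to0$, uniformly for large $N$. So the prices near $o'$ also change by $o(1)$.

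Conditional on the resampled network and both covering maps, $X_o$ has mean zero, outside an event of vanishing probability. Hence $\EE[X_oX_{o'}]\to0$, and $\mu(X)=0$ almost surely. A countable set of such tests gives (B3).

\emph{Exchange.} Fix two flows $z,\tilde z$ admissible in Eq.~(\ref{V}). Truncate $z$ at depth $L$ and transfer it to $G$. Its divergence is $\nu-\mathbf 1_u$, where $\nu$ has total mass $1$ and $\|\nu\|\to0$ as $L\to\infty$. Add a flow of least norm with divergence $\hat r^{10}-\nu$. The result $z^*$ has divergence $\hat r^{10}-\mathbf 1_u$, and the added flow has norm $o(1)$ as $N\to\infty$ and then $L\to\infty$. Construct $\tilde z^*$ in the same way from $\tilde z$ and $\hat r^{01}$.

Consider the currents $y^{10}+\tau'z^*$ with modes $x^{10}$, and $y^{01}-\tau'\tilde z^*$ with modes $x^{01}$. They are feasible when the capacity at $u$ is $\Lambda_u+\tau'$ and $\Lambda_u-\tau'$, respectively. Their costs are given by Eq.~(\ref{route}). Since $z^*$ and $\tilde z^*$ are $o(1)$ on the stem, we can choose $\tau'=\tau+o(1)$ so that the second stem current exceeds the first by exactly $\tau'$.

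Take $R$ so large that $B$ contains the stem and the constrained links. Exchange the modes and currents of the two configurations on the links of $H$ that meet the ball around $o$. By the choice of $\tau'$, both results are feasible in $B$ for the true capacities. They obey $(\xi_1,\zeta_1)$ and $(\xi_0,\zeta_0)$, respectively.

Complete both optimally outside $B$. On each link of $\partial B$ the unordered pair of currents is unchanged. By Eq.~(\ref{decouple}), the total cost therefore increases by at most $o(1)$. In the limit this is Eq.~(\ref{exchange}) for the chosen $z,\tilde z$. A countable dense set of flows gives (B4), so almost every $\mu$ is the law of a Bethe family.

\section{Bethe families from the recursion}
\label{app:recur}

Let $F$ be a regular replica symmetric solution of finite energy. Take a ball $B\subset\TT$ containing the links of $\xi$. Minimize the cost of the links meeting $B$, plus $\sum_{g\in\partial B}F_g(y_g)$, subject to $\xi$ and the resource constraints in $B$. The minimum is attained because each $F_g$ is continuous and bounded below.

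By Eq.~(\ref{recur}), enlarging $B$ changes the minimum by a constant independent of $\xi$, and minimizers restrict to minimizers. Let $E(\xi)$ be the excess over the unconstrained minimum.

The functions $F_g$ are independent of the capacities in $B$ and of the charges on the links meeting $B$. So the minimizing modes are almost surely unique. At a minimizer, freeze the modes and replace each $F_g$ by a parabola with leading coefficient $C\ge0$ that touches it from above. The minimizer is still optimal for this smooth convex problem, so there are prices satisfying Eq.~(\ref{kkt}).

Routing a capacity change $\chi$ to $\partial B$ changes the minimum by at most $-\langle p,\chi\rangle+C_B\|\chi\|^2$. The minimum is therefore a semiconcave function of the capacities in $B$. It is almost surely differentiable, with gradient $-p$. So prices and currents are unique, and letting $B$ grow defines $S^\xi$. The slope of each parabola is the price at the outer endpoint of its link. Properties (B1)--(B3) follow from the construction and the finite energy assumption.

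For (B4), add $\tau z$ to $y^{10}$ and $-\tau\tilde z$ to $y^{01}$ on the links of $H$ that meet $B$. By the touching parabolas, the extra costs are at most the expressions in Eq.~(\ref{V}) for these flows, plus $C\tau^2\sum_{g\in\partial B}(z_g^2+\tilde z_g^2)$. This remainder vanishes as $B$ grows. Exchanging the parts in $H$ gives feasible configurations for $(\xi_1,\zeta_1)$ and $(\xi_0,\zeta_0)$ with the same total cost, which proves Eq.~(\ref{exchange}).

Finally, the family is an equivariant function of independent disorder. Any labelling derived from it can be approximated in probability by a rule of bounded range. Such a rule can be run on any good sequence of graphs with fresh disorder. This gives (B5).

\end{document}
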